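# Stateless Averaging of Few-Shot Preference Updates: A Logarithmic Shot Threshold and a Quasi-Polynomial Round Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative preference alignment, each client computes an update from $S$ examples and a server averages the updates. The weighted Chebyshev objective is nonlinear in the losses, so averaging need not remove the error caused by small episodes. We therefore ask: **how accurate can averaging become if the client's rule is designed freely?** We study a fixed number $m\ge2$ of smooth convex losses in any dimension, under the mean (many-client) iteration with server steps at most one. The rule may be any bounded, translation-equivariant procedure that is the same in every round. We prove that $\Theta(\log(1/\epsilon))$ examples per episode are necessary and sufficient for worst-case error $\epsilon$. However, for every $S$ between this threshold and $\epsilon^{-2+\gamma}$, with $\gamma>0$ fixed, the optimal number of rounds is $\exp(\Theta(\log^2(1/\epsilon)))$. With polynomially many rounds, no such rule improves on error $S^{-1/2-o(1)}$. The lower bounds hold for identical clients with quadratic losses.

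## 1 Introduction

Multi-objective alignment seeks a model that realizes a user's trade-off among several losses. When feedback is scarce, clients can collaborate. In Approximate Pareto Optimality (APO), proposed by Yang, Yuan and Yang (2026), clients with compatible preferences adapt a shared model on $S$-shot episodes, and the server averages their displacements.

The analysis of APO leaves the effect of small episodes open. Its collaborative bound uses population gradients and explicitly does not quantify the cost of replacing them by episode gradients. Its adaptation bound has an $O(1/S)$ floor, but assumes that the Chebyshev objective is smooth and that the episode direction is unbiased for its gradient. In general, a small episode can misidentify the bottleneck objective, and adding clients does not remove the resulting bias.

One might hope to repair this with a better client rule. Such a rule need not be unbiased, since its mean only has to lead to the optimum. This motivates our question: **over all client rules, how many examples per episode and how many rounds does averaging need?**

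The answer comes from the sign representation of Boolean functions. A mean $S$-shot update is a polynomial of degree $S$ in the data distribution. Even in one dimension, the correct direction can be the conjunction of two signs. Polynomials of logarithmic degree can represent this conjunction, but they must be extremely small where both signs are about to change.

For the model of Section 3.1, our contributions are as follows. **1)** We show that no rule reaches error $\epsilon$ on all instances when $S\le\frac1{50}\log(1/\epsilon)$, and that every rule needs $\exp(\Omega(\log^2(1/\epsilon)))$ rounds when $S\le\epsilon^{-2+\gamma}$. **2)** We construct a rule that matches both bounds for every fixed $m$, with constants independent of the dimension. **3)** We deduce that the inner loop of APO, with small inner steps, has a permanent worst-case floor $\Omega(S^{-1/2})$, even in a cluster with no heterogeneity.

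## 2 Related Work

**Minibatch Bias under Multiple Objectives.** APO builds on the direction rule of Mahapatra and Rajan (2020). Stochastic versions of multi-gradient rules are biased and can fail to converge (Liu and Vicente, 2021; Zhou et al., 2022). Standard remedies enlarge the batch or maintain running estimates (Fernando et al., 2023). For Chebyshev objectives, saddle-point mirror descent needs only $O(\epsilon^{-2}\log m)$ single-sample steps, but it stores dual weights and an averaged iterate (Nemirovski et al., 2009).

The closest optimization results are those of Levy et al. (2020) for distributionally robust objectives. They prove tight bias bounds for the minibatch estimator, such as $S^{-1/2}$ for conditional value at risk. They also use multilevel Monte Carlo to obtain a logarithmic *expected* batch size, with occasional large batches. Their bias lower bounds concern one estimator. Ours concern every rule in the model, and our upper bound has a logarithmic *maximum* batch size.

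**Sign Representation by Polynomials.** Minsky and Papert (1969) showed that the intersection of two majorities has unbounded threshold degree. Beigel, Reingold and Spielman (1995) obtained a logarithmic upper bound by clearing denominators in the rational approximation of Newman (1964). Sherstov (2013) proved the matching lower bound, together with lower bounds on threshold density.

The degree assertion in Lemma 3.3 is a continuous form of Sherstov's theorem and is not claimed as new. We prove it by a maximal-term argument in the style of Wiman and Valiron, which also gives the pointwise smallness needed for the round bound. Our upper bound combines the Newman and Beigel–Reingold–Spielman construction with the Moreau-envelope view of prox-linear steps (Drusvyatskiy and Paquette, 2019). The correspondence between expectations of statistics and polynomials is due to Halmos (1946).

## 3 Methodology

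We first define the model, then construct the hard instances and the matching rule, and finally state the guarantees. All proofs are in Appendix A.

### 3.1 Preliminaries and Problem Setup

All clients share one preference and one data distribution. We absorb the preference weights into the losses. A *sample* is then a random tuple $F=(F_1,\dots,F_m)$ of convex functions on $\mathbb R^d$ with $1$-Lipschitz gradients. Write
$$f_j=\mathbb E F_j,\qquad \psi=\max_j f_j,\qquad \operatorname{gap}(w)=\psi(w)-\min\psi .$$

**Definition 3.1 (Instance).** An instance is a sample distribution and a starting point $w^0$ such that $\mathcal W^*=\arg\min\psi$ is nonempty and:

1. every $w$ with $\psi(w)\le\psi(w^0)$ is within distance $5$ of $\mathcal W^*$;
2. almost surely, $0\le F_j\le1$ and $\|\nabla F_j\|\le1$ on $\mathcal N=\{w:\operatorname{dist}(w,\mathcal W^*)\le6\}$.

**Definition 3.2 (Stateless rule).** An $S$-shot rule is a measurable map $\Phi$ from $S$-tuples of samples to the closed unit ball of $\mathbb R^d$. A client that receives $w$ draws independent samples $F^1,\dots,F^S$ and returns
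$$U(w)=\Phi\big(F^1(w+\cdot),\dots,F^S(w+\cdot)\big).$$
The *mean iteration* is
$$w^{t+1}=w^t+\eta_tV(w^t),\qquad V(w)=\mathbb E\,U(w),\qquad \eta_t\in[0,1].\tag{1}$$

A rule sees the entire sampled functions, so it may take any number of local steps or solve the episode exactly. It sees neither the round number nor the absolute position of $w$. Private randomness can be averaged out, which preserves $V$ and does not increase second moments. Iteration (1) is FedAvg or Reptile with the average over clients replaced by its expectation.

Let $R^*(\epsilon,S)$ be the least $R$ such that some rule and some step sequence achieve $\min_{t\le R}\operatorname{gap}(w^t)\le\epsilon$ on every instance. The rule and the steps may depend on $\epsilon,S,m,d$. Logarithms are natural.

### 3.2 Constructing Hard Instances: A Conjunction of Two Signs

Let $d=1$, $\kappa=1/200$, $0<h\le1/2$ and $|x|,|y|\le1/4$. The samples are
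$$F_j(u)=\tfrac12+\kappa\big[\varphi_j(u)+3\alpha_j+3\beta_ju\big].$$
The coefficient vector $(\alpha,\beta)$ has density $1+h(x\xi+y\zeta)$ relative to the uniform distribution on $[-1,1]^{2m}$, where $\xi,\zeta$ are two of its coordinates. Thus $\mathbb E[3\xi]=hx$, $\mathbb E[3\zeta]=hy$, and the other coordinates have mean zero.

**Family I (two objectives).** Take $\varphi_1=0$, $\varphi_2=h(u^2-u)$ and $(\xi,\zeta)=(\alpha_1,\beta_1)$. Then
$$\psi(u)=\tfrac12+\kappa h\max\{x+yu,\ u^2-u\}.$$

**Family II (three strongly convex objectives).** Take $\varphi_1=\varphi_2=u^2+u$, $\varphi_3=u^2-u$ and $(\xi,\zeta)=(\alpha_1,\alpha_2)$. Then
$$\psi(u)=\tfrac12+\kappa\big(u^2+\max\{u+hx,\ u+hy,\ -u\}\big).$$

For nonzero $x,y$, the optimum lies to the left of the origin when $x>0$ *and* $y>0$ in Family I, and when $x>0$ *or* $y>0$ in Family II. Either way, it lies to the left in an odd number of quadrants. The next lemma gives the cost of reproducing this pattern.

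**Lemma 3.3 (Odd sign patterns force flatness).** Let $k\ge2$ be an integer and $r=36^{-2k}/4$. Let $P(a,b)=\sum c_{ij}a^ib^j$ be a real polynomial with $|c_{ij}|\le A$. Suppose that
$$P(a,b)P(-a,b)P(a,-b)P(-a,-b)<0\quad\text{for all }a,b\in[r,1/8].\tag{2}$$
Then $\deg P>k$, and
$$|c_{ij}|\le5Ar^{k/2-i-j}\ \text{ for }i+j\le k,\qquad |P|\le10Ar^{k/2}\ \text{ on }[-r,r]^2 .$$

### 3.3 Learning with Logarithmically Many Shots: Rational Selection of Bottlenecks

We build a descent direction that is a rational function of the population losses and gradients. Removing its positive denominator changes only its length, and the remaining polynomial can be estimated without bias.

**Stage 1: candidate directions.** Let $0<\epsilon\le1/2$ and $\tau=(\epsilon/(216m))^2$. At $w\in\mathcal N$, let $f$ be the vector of losses and let $G$ have columns $\nabla f_j(w)$. Define
$$H=G^\top G+\tau I,\qquad D(\nu)=\nu^\top f-\tfrac\tau2\nu^\top H\nu,$$
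$$\rho(\nu)=f-\tau H\nu,\qquad s_j(\nu)=\nu^\top\rho(\nu)-\rho_j(\nu).$$
For nonempty $J\subseteq[m]$, let $\nu^J$ maximize $D$ subject to $\sum_j\nu_j=1$ and $\nu_j=0$ for $j\notin J$, with no sign constraints. Put $p^J=G\nu^J$. We call the $2m$ numbers $\nu^J_j$ and $s_j(\nu^J)$ the *tests* of $J$. They are all nonnegative exactly when $\nu^J$ maximizes $D$ on the simplex.

**Stage 2: rational selection.** Choose an integer $L=O_m(\log(1/\epsilon))$ such that $2^{-L}\le\tau^3$ and all tests have absolute value at most $2^L$. Appendix A.3 shows that this is possible. Set
$$N(z)=\prod_{i=-L}^{L}(2^i+z)^{2(m+2)},\qquad \chi(z)=\frac{N(z)}{N(z)+N(-z)},\qquad \omega(z)=\sum_{i=0}^{L}\frac{2^i}{1+4^iz},$$
and
$$u=\sum_{J\ne\emptyset}\pi_J\,\omega(\|p^J\|^2)\,p^J,\qquad \pi_J=\prod_{j=1}^m\chi(\nu^J_j)\,\chi(s_j(\nu^J)).\tag{3}$$
The function $\omega$ normalizes each candidate to bounded length. Because of this, $\chi$ only has to suppress wrong candidates by a constant factor, which keeps its degree logarithmic.

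**Stage 3: unbiased estimation of the numerator.** Write $u=Gq/Q$, where $q_1,\dots,q_m,Q$ are polynomials in the entries of $(f,G^\top G)$ and $Q\ge1$. Let $\Lambda$ be the sum of the absolute values of all their coefficients. In each monomial of $\sum_jq_j\nabla f_j$, the client replaces every occurrence of a loss or gradient by its value on a different sample. It divides the result by $-\Lambda$ and projects onto the unit ball.

### 3.4 Theoretical Guarantees: From Impossibility to Quasi-Polynomial Convergence

**Theorem 3.4 (Lower bound for every rule).** Let $m\ge2$ and $d\ge1$. Let $k\ge2$ be an integer with $\epsilon\sqrt S\le36^{-4(k+1)}$. For every $S$-shot rule, at least one of the following holds for iteration (1).

- **(A)** On some instance, $\operatorname{gap}(w^t)>\epsilon$ for all $t$ and all step sequences.
- **(B)** $S>k$, and on some instance $\operatorname{gap}(w^t)>\epsilon$ whenever
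$$\sum_{i<t}\eta_i\le\frac{36^{k(k-2)}}{320\sqrt S}.$$
The losses of this instance depend only on the first coordinate. At all these iterates, the first coordinate of the update satisfies $|\mathbb EU_1|\le20\cdot36^{-k^2}(\mathbb EU_1^2)^{1/2}$.

For $m\ge3$ and $d=1$, the statement holds with every sample loss a quadratic of second derivative $1/100$.

The inequality for $U_1$ is invariant under rescaling. Magnifying the updates therefore cannot improve their signal-to-noise ratio.

**Theorem 3.5 (Matching rule).** For each $m\ge2$ there is a constant $C_m$, independent of $d$, with the following property. For $0<\epsilon\le1/2$, the rule of Section 3.3 uses at most $C_m\log(1/\epsilon)$ samples. There are a constant step size and an $R\le\exp(C_m\log^2(1/\epsilon))$ such that, on every instance with $\operatorname{gap}(w^0)>\epsilon$, iteration (1) has $\operatorname{gap}(w^t)\le\epsilon$ for all $t\ge R$.

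If the server instead averages $n\ge\exp(C_m\log^2(1/\epsilon))$ independent updates per round, then $\operatorname{gap}(w^R)\le\epsilon$ with probability at least $0.99$.

**Corollary 3.6 (Three regimes).** Fix $m\ge2$ and $\gamma\in(0,1)$. For all sufficiently small $\epsilon$ and all $d$:

| Examples per episode | Optimal number of rounds |
|---|---|
| $S\le\frac1{50}\log(1/\epsilon)$ | $R^*=\infty$ |
| $C_m\log(1/\epsilon)\le S\le\epsilon^{-2+\gamma}$ | $\frac{\gamma^2}{250}\log^2(1/\epsilon)\le\log R^*\le C_m\log^2(1/\epsilon)$ |
| $S\ge2\epsilon^{-2}\log m$ | $R^*\le\lceil100\epsilon^{-2}\rceil$ |

Moreover, for all $S,R\ge1$, every rule has worst-case best-iterate error at least
$$S^{-1/2}\exp\Big(-C\min\big\{S,\sqrt{\log(2RS)}\big\}\Big)\tag{4}$$
after $R$ rounds, where $C$ is an absolute constant.

The last row is the standard minibatch guarantee and is included for comparison.

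To specialize to APO, let $\hat f_j$ be the episode averages. Call a rule a *hull rule* if there is a constant $\theta>0$ such that
$$-U(w)/\theta\in\operatorname{conv}\{\nabla\hat f_j(v):j\in[m],\ \|v-w\|\le1/4\}$$
whenever all sample gradients have norm at most $1$ on that ball.

The Phase II inner loop in Algorithm 1 of Yang et al. takes $K$ steps of size $\eta_{\rm meta}$ along convex combinations of episode gradients. Take the uniform preference, assume $mK\eta_{\rm meta}\le1/4$, and clip the displacement to the unit ball. This is a hull rule with $\theta=mK\eta_{\rm meta}$.

**Corollary 3.7 (The episode floor of APO).** There is an absolute constant $c>0$ such that every $S$-shot hull rule has an instance on which iteration (1) satisfies $\operatorname{gap}(w^t)>c/\sqrt S$ for all $t$ and all step sequences.

These results do not contradict the conditional theorems of Yang et al. They show that an $O(1/S)$ floor does not extend to general smooth convex losses under (1). By (4), no other stateless rule achieves it in polynomially many rounds.

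## 4 Conclusion

For a fixed number of smooth convex objectives, stateless averaging can reach error $\epsilon$ with logarithmically many examples per episode. Its round complexity nevertheless stays quasi-polynomial until episodes have size $\epsilon^{-2+o(1)}$. Efficient collaboration from smaller episodes must leave this model, for example by storing dual weights.

The lower bounds concern the mean iteration with the stated bound on updates. They do not cover server momentum, round-dependent rules, or methods that exploit large sampling noise. Our constant $C_m$ grows exponentially in $m$, and the matching rule is meant to establish tightness rather than for practical use. The exact round complexity in the window $S=\epsilon^{-2+o(1)}$ remains open.

## A Proofs

### A.1 Odd Sign Patterns

*Proof of Lemma 3.3.* Let $E=0$ if $\deg P\le k$, and $E=Ar^{k/2}$ otherwise. For $|a|,|b|\le\sqrt r/2$, the terms of degree above $k$ have total absolute value at most $E$, because
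$$\sum_{l>k}(l+1)(\sqrt r/2)^l\le\sum_{l>k}r^{l/2}\le r^{k/2}.$$

Let
$$W=\max_{i+j\le k}|c_{ij}|\,r^{i+j}\,6^{i^2+j^2}$$
be attained at $(i_0,j_0)$, and put $W'=6^{i_0^2+j_0^2}W\ge W$. Take $a=36^{i_0}r$ and $b=36^{j_0}r$. Both lie in $[r,\sqrt r/2]\subseteq[r,1/8]$. For $i+j\le k$,
$$|c_{ij}|a^ib^j\le W'\,6^{-(i-i_0)^2-(j-j_0)^2},$$
with equality at $(i_0,j_0)$. Since $\big(\sum_{l\in\mathbb Z}6^{-l^2}\big)^2<1.8$, all other terms of $P$ total at most $0.8W'+E$ in absolute value at each point $(\pm a,\pm b)$.

If $W>5E$, then $P$ has the sign of the monomial indexed by $(i_0,j_0)$ at all four points. The product of a nonzero monomial's four values is positive, contradicting (2). Hence $W\le5E$, which gives the coefficient bound.

If $\deg P\le k$, then $W=0$ and $P=0$, again contradicting (2). Finally, on $[-r,r]^2$ we have $|P|\le1.8W+E\le10E$. ∎

### A.2 Lower Bounds for Stateless Rules

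For larger $m$, repeat the last objective of a family. For larger $d$, let all losses depend only on the first coordinate. The recentered samples then depend only on the first coordinate of $w$, which follows a one-dimensional iteration (1). It therefore suffices to treat the families as defined.

Fix a family, $h\in(0,1/2]$, $k\ge2$ and $r=36^{-2k}/4$. For each $|w|\le hr/8$, make the affine change of parameters
$$(a,b)=\begin{cases}(x+yw+w-w^2,\ y)&\text{in Family I},\\(x+2w/h,\ y+2w/h)&\text{in Family II}.\end{cases}$$
For real or complex parameters with $|b|\le1$,
$$|x-a|\le r/4,\qquad|y-b|\le r/4.\tag{5}$$

**Lemma A.1 (Geometry).** Let $|x|,|y|\le1/4$.

1. Every $w^0\in[-2,3]$ gives an instance. All minimizers lie in $(-1,2)$, and the gap is at least $\kappa h$ outside $(-1,2)$.
2. Let $|w|\le hr/8$ and $r/4\le|a|,|b|\le1/8$. Then $\operatorname{gap}(w)\ge\kappa hr^2/32$. The minimizers lie to the left of $w$ exactly when $\min(a,b)>0$ in Family I, and exactly when $\max(a,b)>0$ in Family II.

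*Proof.* (1) In Family I, $\max\{x+yu,u^2-u\}$ is at most $1/4$ at zero and at least $2$ outside $(-1,2)$. It is at most $6$ on $[-2,3]$ and exceeds $6$ elsewhere. So the initial sublevel set lies in $[-2,3]$.

In Family II, put $u^*=-h\max(x,y)/2$, so $|u^*|\le1/16$. Then
$$\psi(u)-\psi(u^*)=\kappa\big(u^2-u^{*2}+|u-u^*|\big)\ge\tfrac78\kappa|u-u^*|.\tag{6}$$
Thus $u^*$ is the minimizer, the gap bound holds, and the initial sublevel set lies in $[-4,4]$.

In both families $\mathcal N\subseteq[-7,8]$. There, the bracket defining $F_j$ has absolute value at most $99$, and its derivative has absolute value at most $20$. This verifies Definition 3.1.

(2) In Family II, $w-u^*=\frac h2\max(a,b)$, and (6) gives the claim.

In Family I, $\psi(w+v)$ equals a constant plus $\kappa h\,\phi(v)$, where
$$\phi(v)=\max\{a+bv,\ v^2-(1-2w)v\},\qquad\phi(0)=\max(a,0).$$
Put $\sigma=r/4$ and note that $1-2w\in[3/4,5/4]$.

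- If $a,b>0$, take $v=-\sigma/2$. The first entry is at most $a-\sigma^2/2$. The second is at most $\sigma^2/4+5\sigma/8\le a-\sigma^2/2$.
- Otherwise take $v=\sigma/2$. The second entry is at most $\sigma^2/4-3\sigma/8\le-\sigma^2/2$. The first is at most $a-\sigma^2/2$ if $b<0$, and at most $-15\sigma/16$ if $a<0$.

In all cases $\phi(v)\le\phi(0)-r^2/32$. By convexity, the minimizers lie on the side indicated by $v$. ∎

**Lemma A.2 (Polynomial structure).** For fixed $w$, the mean update is a polynomial $V(w;x,y)$ of degree at most $S$ in $(x,y)$. For real $|x_0|,|y_0|\le1/4$ and all complex $x,y$,
$$|V(w;x,y)|\le\big(\mathbb E_{x_0,y_0}U(w)^2\big)^{1/2}\exp\Big(\tfrac29Sh^2\big(|x-x_0|^2+|y-y_0|^2\big)\Big).$$

*Proof.* We have $V(w;x,y)=\mathbb E_{x_0,y_0}\big[U(w)\prod_{i=1}^SZ_i\big]$, where
$$Z_i=\frac{1+h(x\xi_i+y\zeta_i)}{1+h(x_0\xi_i+y_0\zeta_i)}.$$
Each $Z_i$ is affine in $(x,y)$, has mean one, and has denominator at least $3/4$. Under the uniform distribution, $\xi,\zeta$ are orthogonal with second moment $1/3$. Hence
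$$\mathbb E_{x_0,y_0}|Z_i|^2\le1+\tfrac49h^2\big(|x-x_0|^2+|y-y_0|^2\big).$$
Apply Cauchy–Schwarz and independence. ∎

Write $P_w(a,b)$ for $V(w;x,y)$ in the new parameters. Call a rule *trapped* if alternative (A) holds on an instance of the family with $w^0\in[-2,3]$.

**Lemma A.3 (Convergence forces the correct signs).** If $\epsilon<\kappa hr^2/32$ and the rule is not trapped, then $P_w$ satisfies (2) for every $|w|\le hr/8$.

*Proof.* **Step 1 (Continuity).** Fix $(x,y)$. Recentering a sample at $w$ gives a sample of the same form, with coefficients
$$\Big(\alpha_j+\beta_jw+\tfrac13\varphi_j(w),\ \ \beta_j+\tfrac13\big(\varphi_j'(w)-\varphi_j'(0)\big)\Big).$$
This is a volume-preserving affine map that depends continuously on $w$. The density of the recentered coefficients is therefore continuous in $w$ in the $L^1$ norm. Since $\Phi$ is bounded, $V$ is continuous in $w$, even if $\Phi$ is discontinuous.

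**Step 2 (Orientation).** Let $w\in[-2,3]$ have gap above $\epsilon$ and lie to the right of the minimizers. By convexity and Lemma A.1(1), the gap exceeds $\epsilon$ throughout $[\min(w,2),3]$. A zero of $V$ in this interval would be a starting point that never moves. So $V$ has constant sign there.

Suppose this sign is positive, and start at $3$. An iterate in $[2,3]$ cannot move left. An iterate above $3$ moves by at most $1$. All iterates thus stay in $[2,\infty)$, and the rule is trapped. Hence $V(w)<0$.

If $w$ instead lies to the left of the minimizers, the same argument on $[-2,\max(w,-1)]$ gives $V(w)>0$.

**Step 3 (Signs).** Let $a,b\in[r,1/8]$. By (5), each of the four points $(\pm a,\pm b)$ corresponds to admissible $(x,y)$. By Lemma A.1(2) and Step 2, $P_w$ is negative at exactly one or exactly three of them, and positive at the others. ∎

*Proof of Theorem 3.4.* Use Family I, or Family II for the last assertion, with $h=1/(2\sqrt S)$. Then
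$$\frac{\kappa hr^2}{32}=\frac{36^{-4k}}{204800\sqrt S}>\epsilon.$$
If the rule is trapped, (A) holds. Otherwise, Lemmas A.2, A.3 and 3.3 give $S\ge\deg P_0>k$.

Consider the instance $x_0=y_0=r/2$, $w^0=0$. Fix $|w|\le hr/8$ and let $\sigma_w^2=\mathbb E_{x_0,y_0}U(w)^2\le1$. For complex $|a|,|b|\le1$, (5) gives $|x-x_0|,|y-y_0|\le2$. Lemma A.2 then yields $|P_w(a,b)|\le e^{4/9}\sigma_w\le2\sigma_w$. By Cauchy's estimates, Lemma 3.3 applies with $A=2\sigma_w$.

By (5), this instance has $a,b\in[r/4,3r/4]$ at $w$. Therefore
$$\operatorname{gap}(w)>\epsilon,\qquad|V(w)|\le20r^{k/2}\sigma_w\le20\cdot36^{-k^2}\sigma_w.$$
By induction, $|w^t|\le hr/8$ as long as $20r^{k/2}\sum_{i<t}\eta_i\le hr/8$. This condition reads $\sum_{i<t}\eta_i\le r^{1-k/2}/(320\sqrt S)$, and $r^{1-k/2}\ge36^{k(k-2)}$. So (B) holds. ∎

*Proof of Corollary 3.7.* For $S<56^2$, apply Theorem 3.4 with $k=56^2$. Otherwise use Family I with $h=28/\sqrt S$ at $w=0$, where $(a,b)=(x,y)$.

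Let bars denote episode averages. The derivatives in the hull are $3\kappa\bar\beta_1$ and $\kappa(3\bar\beta_2+h(2v-1))$ for $|v|\le1/4$. For the parameters used below, each $3\bar\beta_j$ has standard deviation at most $\sqrt{3/S}\le h/16$.

At $(x,y)=(0,0)$, this gives $(\mathbb EU^2)^{1/2}\le2\theta\kappa h$. By Lemma A.2 and Cauchy's estimates, the coefficients of $P=P_0/(\theta\kappa h)$ are bounded by an absolute constant $A$.

At $(x,y)=(0,-1/4)$, we have $\mathbb E[3\bar\beta_1]=-h/4$ and
$$U\ge\theta\kappa\big(h/4-|3\bar\beta_1+h/4|-|3\bar\beta_2|\big).$$
Hence $P(0,-1/4)\ge1/8$.

Suppose the rule is not trapped at $\epsilon=\kappa hr^2/64$. By Lemma A.3, Lemma 3.3 applies to $P$. Using its coefficient bound for $j\le k/4$ gives
$$\tfrac18\le\sum_j|c_{0j}|4^{-j}\le7Ar^{k/4}+2A\,4^{-k/4}.$$
This is false for a sufficiently large absolute constant $k$. For that $k$, the rule is trapped at a level $\epsilon$ equal to an absolute constant times $S^{-1/2}$. ∎

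### A.3 Convergence of the Rational Rule

Constants $C$ in this subsection depend only on $m$.

**Lemma A.4 (Size of the rule).** The integer $L$ of Section 3.3 exists. The representation $u=Gq/Q$ can be chosen with degrees at most $C\log(1/\epsilon)$ and $\Lambda\le\exp(C\log^2(1/\epsilon))$. The rule uses at most $C\log(1/\epsilon)$ samples, and on $\mathcal N$,
$$V=-(Q/\Lambda)\,u,\qquad1\le Q\le\Lambda.$$

*Proof.* Let $\Theta$ be the set of pairs $(f,G^\top G)$ with $f\in[0,1]^m$ and with columns of $G$ of norm at most one. Say that a rational function has *type* $(l,B)$ on a set if:

- its numerator and denominator have degree at most $l$;
- each has absolute coefficient sum at most $B$;
- the denominator is at least $1$ on the set.

On $\Theta$, such a function is bounded by $B$, since all variables lie in $[-1,1]$.

A sum or product of functions of types $(l,B)$ and $(l',B')$ has type $(l+l',2BB')$. Composing a univariate function of type $(l,B)$ with an inner function of type $(l',B')$ gives type $(ll',BB'^{\,l})$. To see this, multiply through by the $l$-th power of the inner denominator.

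The coordinates of $\nu^J$ in $J$ are
$$\tau^{-1}H_J^{-1}(f_J-\mu\mathbf 1),\qquad\mu=\frac{\mathbf 1^\top H_J^{-1}f_J-\tau}{\mathbf 1^\top H_J^{-1}\mathbf 1},$$
where $H_J$ is the principal submatrix. Both $\det H_J$ and $\mathbf 1^\top\operatorname{adj}(H_J)\mathbf 1$ are at least $\tau^m$. So all tests and all $\|p^J\|^2$ have type $(C,\tau^{-C})$ on $\Theta$. This gives $L$.

The functions $\chi$ on $\mathbb R$ and $\omega$ on $[0,\infty)$ have type $(CL,e^{CL^2})$. For the denominator of $\chi$, note that $N\ge0$ and $N(|z|)\ge N(0)=1$. Formula (3) uses at most $C$ sums and products of the resulting compositions. This proves the degree and coefficient bounds.

A monomial of degree $l$ in $(f,G^\top G)$, multiplied by a gradient, needs at most $2l+1$ samples. Its estimator is unbiased by independence and has norm at most $1$ on $\mathcal N$. Different monomials may reuse the same samples. The full estimator therefore has norm at most $\Lambda$ on $\mathcal N$, so the projection is inactive there. ∎

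Our potential is the Moreau envelope
$$M(w)=\min_v\Big\{\psi(w+v)+\frac{\|v\|^2}{2\tau}\Big\}.$$
It is convex and $1/\tau$-smooth, satisfies $M\le\psi$, and has the same minimum and minimizers as $\psi$. The minimizing $v$ is $-\tau g$, where $g=\nabla M(w)$. For $w\in\mathcal N$ we have $\psi(w+v)\ge\psi(w)-\|v\|$, and hence $\psi(w)\le M(w)+\tau/2$.

**Lemma A.5 (Descent direction).** On $\mathcal N$, we have $\|u\|\le2^{m+2}$ and $\|g\|\le2$. If also $\|g\|\ge9m\sqrt\tau$, then $\langle u,g\rangle\ge4^{-m}\|g\|/10$.

*Proof.* Let $\nu^*$ maximize $D$ on the simplex, let $J^*$ be its support, and put $p=G\nu^*$. Then $\nu^{J^*}=\nu^*$ and $\|p\|\le1$. Optimality and $\rho(\nu^*)\in[-1,2]^m$ give $0\le s_j(\nu^*)\le3$.

**Step 1 (The correct candidate is close to $g$).** By convexity, $\psi(w+v)\ge\nu^{*\top}f+\langle p,v\rangle$. Thus $M(w)\ge\nu^{*\top}f-\frac\tau2\|p\|^2$. By smoothness and $s_j(\nu^*)\ge0$,
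$$f_j(w-\tau p)\le\rho_j(\nu^*)+\tau^2\nu_j^*+\tfrac12\tau^2\le\nu^{*\top}f-\tau\|p\|^2+\tfrac32\tau^2 .$$
So $v=-\tau p$ is $\frac32\tau^2$-optimal in the $1/\tau$-strongly convex problem defining $M(w)$. It follows that $\|p-g\|^2\le3\tau$. In particular, $\|g\|\le2$.

**Step 2 (Nearly correct candidates are close to $g$).** Call $J$ *accepted* if all its tests are at least $-\tau^3$. For such $J$, since $H\succeq\tau I$,
$$\begin{aligned}\tau^2\|\nu^J-\nu^*\|^2&\le\langle\rho(\nu^J)-\rho(\nu^*),\,\nu^*-\nu^J\rangle\\&=-\sum_j\nu_j^*s_j(\nu^J)-\sum_j\nu_j^Js_j(\nu^*)\le(1+3m)\tau^3 .\end{aligned}$$
As $\|G\|\le\sqrt m$, we obtain $\|p^J-p\|\le2m\sqrt\tau$ and $\|p^J-g\|\le3m\sqrt\tau$.

**Step 3 (The two scalar functions).** We have $0\le\chi\le1$, and $\chi(z)\ge1/2$ for $z\ge0$. For $-2^L\le z\le-2^{-L}$, each ratio $|2^i+z|/(2^i-z)$ is at most $1$, and one of them is at most $1/3$. Hence $\chi(z)\le9^{-(m+2)}$. Consequently $\pi_{J^*}\ge4^{-m}$, while $\pi_J\le9^{-(m+2)}$ for every $J$ that is not accepted.

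For $z>0$,
$$z\,\omega(z^2)=\sum_{i=0}^L\frac{2^iz}{1+(2^iz)^2}.$$
Each term is at most $\min\{2^iz,(2^iz)^{-1}\}$, so the sum is at most $4$. This gives $\|u\|\le2^{m+2}$. If $2^{-L}\le z\le1$, some $2^iz$ lies in $[1,2]$, so the sum is at least $2/5$.

**Step 4 (Combine).** Suppose $\|g\|\ge9m\sqrt\tau$. Every accepted $J$ has $\|p^J-g\|\le\|g\|/3$, and so $\langle p^J,g\rangle\ge\frac12\|p^J\|\|g\|\ge0$.

The set $J^*$ is accepted and $2^{-L}\le\|p\|\le1$. It therefore contributes at least $4^{-m}\|g\|/5$ to $\langle u,g\rangle$. The sets that are not accepted subtract at most $2^m\cdot4\cdot9^{-(m+2)}\|g\|\le4^{-m}\|g\|/10$. ∎

*Proof of Theorem 3.5.* Write $\Delta=M-\min\psi$ and $\mathcal K=\{w:\Delta(w)\le\operatorname{gap}(w^0)\}$. Then $w^0\in\mathcal K$ and $\epsilon<\operatorname{gap}(w^0)\le1$. For $w\in\mathcal K$, the proximal point $w'=w-\tau g$ has $\psi(w')\le\psi(w^0)$ and $\|w-w'\|^2\le2\tau\le1$. Hence $\mathcal K\subseteq\mathcal N$.

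Set $B=2^{m+2}$, $c_0=4^{-m}\epsilon/240$ and $\eta=\tau c_0/B^2$. By Lemma A.4, a round from $w\in\mathcal K$ moves to $w^+=w-\eta'u$ with $\eta'\in[\eta/\Lambda,\eta]$.

If $\Delta(w)\ge\epsilon/4$, convexity gives $\|g\|\ge\Delta(w)/6\ge9m\sqrt\tau$. Lemma A.5 and smoothness then give
$$\Delta(w^+)\le\Delta(w)-\eta'c_0+\frac{\eta'^2B^2}{2\tau}\le\Delta(w)-\frac{\eta c_0}{2\Lambda}.$$
If $\Delta(w)<\epsilon/4$, then $\Delta(w^+)\le\epsilon/4+2\eta B+\eta c_0/2\le\epsilon/3$.

Now allow the averaged update to differ from $V(w)$ by at most $\delta=c_0/(12\Lambda)$. Within distance $\eta(B+1)$ of $w$ we have $\|\nabla M\|\le3$. The perturbation therefore adds at most $\eta c_0/(4\Lambda)$ to $\Delta(w^+)$.

With or without this perturbation, each round either lowers $\Delta$ by at least $\eta c_0/(4\Lambda)$, or starts below $\epsilon/4$ and ends below $\epsilon/2$. The iterates thus remain in $\mathcal K$. From round $R=\lceil4\Lambda/(\eta c_0)\rceil$ onward they satisfy $\Delta\le\epsilon/2$, and hence $\operatorname{gap}\le\epsilon/2+\tau/2\le\epsilon$.

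With $n$ clients, Chebyshev's inequality bounds the probability of a deviation above $\delta$ in a given round by $1/(n\delta^2)$. So $n\ge100R/\delta^2$ suffices. By Lemma A.4, both $R$ and this threshold are at most $\exp(C\log^2(1/\epsilon))$. ∎

### A.4 The Three Regimes

*Proof of Corollary 3.6.* For the first row, take $k=S+1$ in Theorem 3.4. Its hypothesis holds because $\frac12\log S+4(S+2)\log36\le50S$, and alternative (B) is impossible.

For the second row, the upper bound is Theorem 3.5, with unused samples discarded. For the lower bound, take
$$k=\Big\lfloor\frac{\gamma\log(1/\epsilon)}{8\log36}\Big\rfloor-1.$$
Then $\epsilon\sqrt S\le\epsilon^{\gamma/2}\le36^{-4(k+1)}$. Since $\eta_t\le1$, Theorem 3.4 gives
$$\log R^*\ge k(k-2)\log36-\log(320/\epsilon).$$
As $64\log36<250$, the claim follows for small $\epsilon$.

For (4), let $k$ be the smaller of $S+1$ and the least integer $k'\ge2$ with $36^{k'(k'-2)}\ge320R\sqrt S$. Apply Theorem 3.4 with $\epsilon=36^{-4(k+1)}/\sqrt S$.

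For the third row, let the client return $-\nabla\hat f_j(w)$ for an index $j$ maximizing $\hat f_j(w)$, projected onto the unit ball. Let $w^*$ be a minimizer within distance $5$ of $w^0$. For $\|w-w^*\|\le5$, convexity and Hoeffding's lemma give
$$\langle-V(w),w-w^*\rangle\ge\mathbb E\max_j\hat f_j(w)-\mathbb E\max_j\hat f_j(w^*)\ge\operatorname{gap}(w)-\sqrt{\frac{\log m}{2S}}.$$
The square root is at most $\epsilon/2$. With $\eta_t=\epsilon/2$, each round with gap above $\epsilon$ therefore lowers $\|w^t-w^*\|^2$ by more than $\epsilon^2/4$. This quantity starts at no more than $25$, which proves the bound. ∎
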